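# A Lookup Dichotomy for Web-Safe SPARQL Property Path Queries without OPT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the context-based semantics of Hartig and Pirrò, a SPARQL query with property paths is *Web-safe* if finitely many IRI lookups suffice to evaluate it. We ask how close a query engine can come to the *fewest* lookups that determine the result on the Web at hand. We work with their path grammar, multiset semantics, and finite Webs. For Web-safe queries built with AND and UNION, only two behaviors occur. Either one fixed greedy algorithm stays within a factor $2n+1$ of the minimum on every Web, where $n$ counts the predicate occurrences in the query, or no algorithm, even a randomized one, is bounded by any function of the minimum. Deciding which case holds for such a query is ExpSpace-complete. With OPT the dichotomy fails: the best deterministic bound can be a polynomial of any degree or an exponential, and it is undecidable whether it is linear.

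## 1 Introduction

Linked Data allows a query engine to work without a database. The engine looks up an IRI, receives a document of RDF triples, and finds in it further IRIs to look up. The property paths (PPs) of SPARQL are a natural way to describe such navigation. Hartig and Pirrò [13] gave them a semantics for the Web in which the edges leaving an IRI are read from the document of that IRI. They call a query *Web-safe* if it can always be evaluated with finitely many lookups.

Every lookup is a network request, so finiteness is a weak guarantee. A worst-case bound says little more, since simple queries can require all reachable documents. A better yardstick is the smallest set of documents that determines the result on the given Web, which we call a smallest *certificate*. This leads to two questions: *"For which queries can an engine compete with someone who already knows which documents to read?"* and *"How badly must it do on the others?"* Our contributions are these.

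1. We prove a dichotomy for Web-safe patterns without OPT. Either a simple greedy algorithm is optimal on every finite Web up to a factor linear in the pattern, even against randomized competitors, or every algorithm must sometimes read a constant fraction of an arbitrarily large Web that has a certificate of constant size. Thus no query-specific strategy can obtain a guarantee where the greedy one has none.
2. We characterize the second case by a finite obstruction. We show that classifying a Web-safe OPT-free pattern is ExpSpace-complete, and we give a syntactic sufficient condition for the first case.
3. We show that with OPT the best deterministic bound, as a function of the certificate size $k$, can be $\Theta(k^d)$ for any integer $d\ge1$, or $\Theta(2^k)$. It can also be finite and exceed a prescribed computable function.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 analyzes how Web-safe patterns match. Section 5 contains the algorithm and the dichotomy, Section 6 treats OPT, and Section 7 concludes. Two longer proofs are in the appendix.

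## 2 Related Work

Formal work on querying Linked Data has concentrated on semantics and on whether complete evaluation is possible at all [10, 12, 13, 14]. Work on efficiency includes heuristics for ordering lookups [11] and pruning with additional information supplied by publishers [19]. Closest to our subject are Baier et al. [1], who evaluate a single PP from a given start IRI by A\* search. They prove that its witnessing paths are shortest in the discovered graph, and that it expands only nodes that breadth-first search also expands. For relational sources with access restrictions, Benedikt et al. [3] study whether an individual access can be relevant to a query. Our concern is the *total* number of lookups, compared on each Web with *every* correct algorithm.

This comparison is instance optimality in the sense of Fagin et al. [7]. Versions of it have been studied for joins [17], shortest paths [9], and subgraph detection [2], in other access models. We know of no earlier classification of navigational queries by this criterion.

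We borrow several ideas. Reading a small set that every certificate must meet is the witness-set method of Bruce et al. [4]. The comparison with randomized algorithms uses Nisan's block sensitivity argument [18]. Filling unknown data with all possible facts resembles Marnette's critical instance [16]. The difficulty specific to our setting is that, in the presence of stars, a certificate need not meet the sets that our algorithm reads. The main step (Lemma 5) shows that either such reads are few, or one of them can be turned into a lower bound against all algorithms.

## 3 Formal Framework

### 3.1 Preliminaries

We use the language of [13]. *PP expressions* are generated from IRIs $u,u_1,\dots,u_k$ ($k\ge1$) by

$$e ::= u \;\mid\; !(u_1|\dots|u_k) \;\mid\; {}^\wedge e \;\mid\; e/e \;\mid\; (e|e) \;\mid\; e^* .$$

The first two forms are *base* expressions. A *PP pattern* is a triple $\langle s,e,t\rangle$ whose ends $s,t$ are variables, IRIs, or literals. *Graph patterns* combine PP patterns with AND, UNION, and OPT. The *constants* of a graph pattern $P$ are the ends that are not variables. Throughout, $n$ is the number of occurrences of IRIs in the PP expressions of $P$.

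A *Web* is a tuple $W=\langle D,\mathit{data},\mathit{adoc}\rangle$. Here $D$ is a finite set of documents, $\mathit{data}$ assigns a finite set of triples to each document, and $\mathit{adoc}$ is a partial map from IRIs to documents. Looking up $u$ returns $\mathit{data}(\mathit{adoc}(u))$, if this is defined. The returned triples with subject $u$ form the *context* of $u$. Let $G_W$ be the union of all contexts.

The context-based result $[\![P]\!]_W$ is the standard multiset result of $P$ over $G_W$, except that zero-length paths between variables range over the set $\mathrm{terms}(W)$ of terms in all documents. In particular:

- base and starred PP patterns return each solution once;
- alternatives and UNION add multiplicities, and AND multiplies them;
- a concatenation is a join on a fresh variable, followed by a projection that keeps duplicates.

We consider only Webs in which the constants of $P$ belong to $\mathrm{terms}(W)$. Otherwise even $\langle a,p^*/q^*,?x\rangle$ would depend on whether some remote document mentions $a$. A pattern $P$ is *Web-safe* if some algorithm that accesses $W$ only through lookups computes $[\![P]\!]_W$ with finitely many of them, for every such $W$.

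### 3.2 Cost Model

Predicates that do not occur in the PP expressions of $P$ are indistinguishable to $P$, so we identify them. This leaves a set $\Sigma$ of at most $n+1$ labels. A *graph* is a finite set of triples with IRI subjects and labels in $\Sigma$. Its *nodes* are its subjects and objects, the constants of $P$, and any finitely many isolated nodes that we choose to add. We write $G|S$ for the graph of those triples of $G$ whose subject is in $S$.

Every graph equals $G_W$ for its *plain Web* $W$. This Web has one document per subject, and one document, retrieved by no IRI, that mentions the constants. Unretrievable documents cannot affect the result of a Web-safe pattern, and by adding them we can give any two Webs the same terms. Hence that result depends only on $G=G_W$, and we write it as $[\![P]\!]_G$. Redirecting IRIs to new documents gives the following.

**Fact 1.** *If $G'$ differs from $G_W$ only in triples with subjects in $Z$, then $G'=G_{W'}$ for a Web $W'$ that answers all lookups outside $Z$ as $W$ does.*

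**Definition 1.** Let $P$ be Web-safe. A finite set $S$ of IRIs is a *certificate* for $P$ on $G$ if $[\![P]\!]_{G'}=[\![P]\!]_G$ whenever $G'|S=G|S$. The least size of a certificate is $\mathrm{cert}(P,G)$.

The *cost* of a run is the number of distinct IRIs it looks up. By Fact 1, the IRIs looked up by a correct deterministic algorithm form a certificate. Conversely, an algorithm tailored to $G$ can read a smallest certificate first and stop if it finds the expected triples. So $\mathrm{cert}(P,G_W)$ is exactly the least cost on $W$ of any correct deterministic algorithm. A *randomized algorithm for $P$* must return the right result with probability at least $2/3$ on every Web.

**Definition 2.** Let $f:\mathbb N\to\mathbb N$ be nondecreasing. A deterministic algorithm for $P$ is *$f$-bounded* if its cost on every $W$ is at most $f(\mathrm{cert}(P,G_W))$. The pattern $P$ is *Web-frugal* if it has an $f$-bounded algorithm with $f$ linear.

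**Example 1.** The patterns $P_1=\langle \mathsf{Bob},\mathsf{knows}^*/\mathsf{knows},\mathsf{Tim}\rangle$ and $P_2=\langle \mathsf{Bob},\mathsf{knows}/\mathsf{knows}^*,\mathsf{Tim}\rangle$ are Web-safe, and their results differ only in multiplicity.

Pattern $P_1$ counts the people reachable from Bob who know Tim. Every reachable IRI lies in every certificate, since it might lead to one more such person. Plain crawling is therefore optimal on every Web.

For $P_2$, let Bob know only Ann, and let Ann know $N$ people, exactly one of whom knows Tim. Three documents form a certificate, but a deterministic engine may need $N$ lookups to find the third. So $P_1$ is Web-frugal and $P_2$ is not.

## 4 Matches of Web-Safe Patterns

In this section and the next, $P$ is Web-safe and contains no OPT.

### 4.1 Branches and Matches

Outside stars, remove each inverse by swapping ends, replace each concatenation by an AND with a fresh variable, and replace each alternative by a UNION. Distributing AND over UNION gives a list of conjunctions, the *branches* of $P$. Repeated branches are kept as distinct entries. A branch consists of *atoms* $\langle s,e,t\rangle$, with *source* $s$ and *target* $t$, in which $e$ is a base or a starred expression.

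A walk may traverse a triple with label $p$ forward, spelling $p$, or backward, spelling $p^-$. An empty walk exists at every term. Each expression $e$ defines a regular language $L(e)$ over these letters.

A *match* in $G$ is a pair $m=(Q,\mu)$ of a branch $Q$ and an assignment $\mu$ of terms to its variables, such that each atom $\langle s,e,t\rangle$ has a walk from $\mu(s)$ to $\mu(t)$ spelling a word of $L(e)$. Here $\mu$ fixes constants. Let $M(G)$ be the set of matches. By the semantics, $[\![P]\!]_W$ has one solution for each match in $G_W$ whose values lie in $\mathrm{terms}(W)$, obtained by dropping the fresh variables.

We often use that a *homomorphism* from $G$ to $G'$, that is, a map of nodes that fixes the constants and preserves labeled edges, sends matches to matches.

**Lemma 1.** *Let $G^\circ$ consist of the triples of $G$ whose subject is reachable from a constant by a directed path.*

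*(a) $M(G)=M(G^\circ)$, and all values of matches are nodes of $G^\circ$.*

*(b) If $G\subseteq G'$, then $[\![P]\!]_G=[\![P]\!]_{G'}$ if and only if $M(G)=M(G')$.*

*(c) A finite set $S$ is a certificate on $G$ if and only if $M(G')\subseteq M(G|S)$ for all graphs $G'$ with $G'|S\subseteq G$.*

*Proof.* (a) Run an algorithm for $P$ on the plain Web $W^\circ$ of $G^\circ$. Let $m\in M(G)$. Take all nodes of $G$ and values of $m$ that are not nodes of $G^\circ$, and rename them injectively to IRIs that are neither in $\mathrm{terms}(W^\circ)$ nor looked up in this run. Extend $W^\circ$ by documents for the renamed subjects and by an unretrievable document mentioning the renamed values.

The run is unchanged, so the two results have the same finite size. Every match counted for $W^\circ$ is also counted for the extension. Hence the renamed $m$ is already counted for $W^\circ$. Thus none of its values was renamed, and $m\in M(G^\circ)$.

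(b) By (a), every match contributes exactly one solution, and $M(G)\subseteq M(G')$ are finite sets.

(c) If $S$ is a certificate, then $G|S$ and $G'\cup G|S$ have the same result, and (b) gives the inclusion. Conversely, the condition gives $M(G')=M(G|S)=M(G)$ whenever $G'|S=G|S$. ∎

For a graph $H$ and a set $A$ of its IRI nodes, let $H\oplus A$ be obtained by adding a fresh IRI $z$ and all triples $\langle u,p,v\rangle$ with $u\in A\cup\{z\}$, $p\in\Sigma$, and $v$ any node, including $z$. In $H\oplus\emptyset$ the node $z$ is unreachable, so

$$M(H\oplus\emptyset)=M(H).\tag{1}$$

### 4.2 Witnesses

A walk may change direction many times, whereas lookups reveal only outgoing edges. For Web-safe patterns, two directed paths per atom turn out to be enough.

The source of an atom $\langle s,e,t\rangle$ is *active* if every nonempty word of $L(e)$ begins with a forward letter. Its target is *active* if every nonempty word ends with a backward letter. Other ends are *passive*. An atom with two active ends contains at least two IRI occurrences, so a branch has at most $n$ active ends.

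An atom is *idle* under $\mu$ if it is starred and $\mu(s)=\mu(t)$. A match *pins* the values of the active ends of its non-idle atoms. The walk of a non-idle atom is nonempty, which gives the next fact.

**Fact 2.** *A match in $G$ pins only subjects of $G$.*

A *bridge* is a word that begins with a backward letter and ends with a forward letter. For a word $g$, let $\bar g$ be its reversal with all directions flipped.

**Definition 3.** A *witness* for $\langle s,e,t\rangle$ under $\mu$ is a pair of directed walks, its *legs*, that start at $\mu(s)$ and $\mu(t)$ and spell words $f$ and $g$. The leg at a passive end must be empty, and one of the following must hold:

1. the legs end at the same node and $f\bar g\in L(e)$;
2. $fb\bar g\in L(e)$ for some bridge $b$.

**Lemma 2.** *Let $\mu$ map the variables of a branch $Q$ to nodes of $G$. Then $(Q,\mu)\in M(G)$ if and only if every non-idle atom of $Q$ has a witness in $G$.*

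*Proof.* In $G\oplus\emptyset$, any bridge can be walked between any two nodes by passing through $z$. Witnesses therefore give a match in $G\oplus\emptyset$, and by (1) a match in $G$.

Conversely, take a match. For a base atom, use its edge as the source leg. For a non-idle starred atom, take a walk spelling $\omega\in L(e)$, and note that $L(e)$ is closed under concatenation.

- *Both ends are active.* Write $\omega=fb\bar g$, with $f$ the longest forward prefix and $\bar g$ the longest backward suffix. Then $b$ is empty or a bridge.
- *Both ends are passive.* Concatenate a word of $L(e)$ that begins backward with one that ends forward. This is a bridge in $L(e)$, so two empty legs suffice.
- *Only the source is active.* If $\omega$ has only forward letters, use the whole walk as the source leg. Otherwise write $\omega=f\omega'$, with $f$ the longest forward prefix, and take $\omega''\in L(e)$ ending forward. Then $\omega'\omega''$ is a bridge and $f\omega'\omega''\in L(e)$. In both cases the target leg is empty.

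The remaining case is symmetric. ∎

Note that every nonempty leg of a non-idle atom starts at a pinned node.

## 5 Frugal Evaluation without OPT

### 5.1 Algorithm

The algorithm imagines that every unread document contains all possible triples. If this produces an unconfirmed match, it reads a minimal set of documents on which that match relies.

> **Algorithm 1.** *Greedy*$(P)$, run on a Web with graph $G$.
>
> 1. Set $K:=\emptyset$.
> 2. Let $F$ be the set of IRI nodes of $G|K$ that are not in $K$.
> 3. If $M(G|K\oplus F)=M(G|K)$, return $[\![P]\!]_{G|K}$.
> 4. Choose any $m\in M(G|K\oplus F)\setminus M(G|K)$.
> 5. Choose any inclusion-minimal $B\subseteq F$ with $m\in M(G|K\oplus B)$.
> 6. Look up the IRIs in $B$, add them to $K$, and go to line 2.

We call the sets $B$ *batches*. They are pairwise disjoint. A batch can be found by deleting elements from $F$ one at a time, so for fixed $P$ the running time is polynomial in the retrieved data. All our results hold for arbitrary choices in lines 4 and 5.

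**Lemma 3.** *Every batch satisfies $1\le|B|\le n$, and the algorithm terminates with $[\![P]\!]_G$.*

*Proof.* Batches are nonempty by (1). Take witnesses for $m$ in $G|K\oplus B$. The *gate* of a leg is the first node outside $K$ from which the leg takes a step, if there is one. Every gate lies in $B\cup\{z\}$. Replace all nodes strictly between the gate and the last node of the leg by $z$, and call the resulting witnesses *short*.

A short leg uses only triples whose subject is in $K$, is its gate, or is $z$. By minimality and Lemma 2, every element of $B$ is a gate. There are at most $n$ nonempty legs, so $|B|\le n$.

Each round reads a new node of $G$, so the algorithm terminates. At termination, let $h$ fix the nodes of $G|K$ and send all other nodes to $z$. This is a homomorphism from $G$ to $G|K\oplus F$. For $m'\in M(G)$ we get $h(m')\in M(G|K)$. Thus $h(m')$ does not take the value $z$, and $h(m')=m'$. Hence $M(G)=M(G|K)$. ∎

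### 5.2 The Dichotomy

In Example 1, any of Ann's acquaintances could complete a match of $P_2$, yet none of them had to be read for its own sake. The following definition isolates this situation.

**Definition 4.** Let $H$ be a graph, and let $R$ be a set of pairs $(d,p)$ of an IRI node of $H$ and a label. Let $H_N$ extend $H$ by fresh IRIs $x_1,\dots,x_N$ and all triples $\langle d,p,x_j\rangle$ with $(d,p)\in R$. Put $H^+=H_2\oplus\{x_1,x_2\}$. The pair $(H,R)$ is a *haystack* for $P$ if

- **(H1)** some match in $H^+$ has all its values in $H$ and is not a match in $H_2$, and
- **(H2)** no match in $H^+$ takes the value $z$ or pins $x_1$.

For $P_2$, a haystack is given by $H=\{\langle\mathsf{Bob},\mathsf{knows},\mathsf{Ann}\rangle\}$ and $R=\{(\mathsf{Ann},\mathsf{knows})\}$.

**Theorem 1.** *Let $P$ be a Web-safe graph pattern without OPT.*

*(i) Suppose $P$ has no haystack. Then on every Web $W$ the cost of Algorithm 1 is at most $(2n+1)\,\mathrm{cert}(P,G_W)$. It is also at most $6(2n+1)$ times the expected cost on $W$ of any randomized algorithm for $P$.*

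*(ii) Suppose $P$ has a haystack. Then there is a constant $k$ such that, for every $N\ge1$, every randomized algorithm for $P$ has expected cost at least $N/36$ on some Web whose graph has at most $N+k$ nodes and a certificate of size at most $k$.*

*In particular, if $P$ has an $f$-bounded algorithm for any $f$, then $P$ is Web-frugal.*

The proof rests on two lemmas. The first turns a haystack into hard instances.

**Lemma 4.** *Let $(H,R)$ be a haystack. Put $G_0=H_N\oplus\emptyset$ and $G_i=H_N\oplus\{x_i\}$ for $1\le i\le N$. For each $i\ge1$, we have $[\![P]\!]_{G_i}\ne[\![P]\!]_{G_0}$, and the IRI nodes of $H$ together with $x_i$ and $z$ form a certificate on $G_i$.*

*Proof.* Let $m$ be the match from (H1). Sending $x_1,x_2$ to $x_i$ maps $H^+$ into $G_i$, so $m\in M(G_i)$. Sending every $x_j$ to $x_1$ maps $H_N$ into $H_2$, so $m\notin M(H_N)=M(G_0)$. The results differ by Lemma 1(b).

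Let $S$ be the proposed certificate, so that $G_i|S=G_i$. Take a graph $G'$ with $G'|S\subseteq G_i$ and a match $m'\in M(G')$. By Lemma 1(c), it suffices to show $m'\in M(G_i)$. Note that every triple of $G'$ whose subject is a node of $H$ belongs to $H_N$.

For each $j$, let $g_j$ fix the nodes of $H$, send $x_j$ to $x_1$, send the other $x_l$ to $x_2$, and send everything else to $z$. This is a homomorphism from $G'$ to $H^+$ under which only $x_j$ goes to $x_1$. Applying (H2) to the matches $g_j(m')$ shows that all values of $m'$ are nodes of $H_N$ and that $m'$ pins no $x_j$.

Take witnesses for $m'$ in $G'$. Their nonempty legs start at pinned nodes, hence in $H$. In each leg, replace every interior node outside $H$ by $x_i$. Replace the last node by $z$ if it lies outside $H_N$.

A step from a node of $H$ remains valid, since all $x_j$ have the same incoming edges in $H_N$. Every other step now starts at $x_i$, which has all possible edges in $G_i$. Legs that ended at the same node still do. By Lemma 2, $m'\in M(G_i)$. ∎

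The second lemma says that, without a haystack, a certificate can avoid a batch only by containing a parent of each of its members, along with all the corresponding siblings.

**Lemma 5.** *Suppose $P$ has no haystack. Let $B$ be a batch of Algorithm 1 on $G$, and suppose that some certificate on $G$ is disjoint from $B$. Then for each $w\in B$ there is a triple $\langle d,p,w\rangle\in G$ such that every certificate disjoint from $B$ contains $d$ and all IRIs $w'\neq w$ with $\langle d,p,w'\rangle\in G$.*

*Proof.* Let $K$ and $m$ be as in the round that chose $B$. The names of fresh nodes are immaterial, so we take them outside $G$ and outside any certificate under discussion.

If $S$ is a certificate disjoint from $B$, then Lemma 1(c), applied to $G|K\oplus B$, gives $m\in M(G|S)$. By Fact 2, $m$ does not pin $w$.

*Choice of the triple.* Let $\langle d_j,p_j,w\rangle$, for $1\le j\le r$, be the triples of $G|K$ with object $w$. Put $A_0=G|K\oplus(B\setminus\{w\})$, and call its fresh node $z_0$. Obtain $A_j$ from $A_{j-1}$ by adding a fresh IRI $y_j$, the triple $\langle d_j,p_j,y_j\rangle$, and edges with all labels from $y_j$ to all nodes of $A_0$.

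By the minimality of $B$, we have $m\notin M(A_0)$. To see that $m\in M(A_r)$, take short witnesses for $m$ in $G|K\oplus B$. A leg with gate $w$ does not start at $w$, because $w$ is not pinned. It therefore enters its gate by some triple $\langle d_j,p_j,w\rangle$, and we replace that occurrence of $w$ by $y_j$. This gives witnesses in $A_r$.

Let $j\geq1$ be least with $m\in M(A_j)$. Put $(d,p)=(d_j,p_j)$, $H=A_{j-1}$, and $R=\{(d,p)\}$. This choice does not depend on $S$.

*The pair $(H,R)$ satisfies (H1).* The values of $m$ are nodes of $A_0$, hence of $H$. Sending $y_j$ to $x_1$ maps $A_j$ into $H^+$, so $m\in M(H^+)$. Sending $x_1,x_2$ to $w$ maps $H_2$ into $H$, so $m\notin M(H_2)$.

*If the conclusion fails, the pair also satisfies (H2).* Let $S$ be a certificate disjoint from $B$ that violates the conclusion for $(d,p)$. Then there is an IRI $w'\notin S\cup\{w\}$ such that

$$d\notin S\quad\text{or}\quad\langle d,p,w'\rangle\in G.\tag{2}$$

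Indeed, if $d\notin S$, any fresh IRI will do.

Define maps $h_1,h_2$ on the nodes of $H^+$. Both send every $y_l$ to $w$. The map $h_1$ sends $(x_1,x_2)$ to $(w,w')$, and $h_2$ sends $(x_1,x_2)$ to $(w',w)$. All other nodes are fixed.

Each triple of the image $h_i(H^+)$ belongs to $G|K$, or equals $\langle d,p,w'\rangle$, or has its subject in $B\cup\{w',z_0,z\}$. The last set is disjoint from $S$. So (2) gives $h_i(H^+)|S\subseteq G$, and by Lemma 1(c),

$$h_i(m')\in M(G|S)\qquad\text{for all } m'\in M(H^+)\text{ and } i=1,2.$$

Since $z$ is fixed and is not a node of $G|S$, no such $m'$ takes the value $z$.

Suppose $m'$ pins $x_1$ through an atom whose other end has value $v$. If the atom is a base atom, then $h_1(m')$ pins $w$. If it is starred, then $v\neq x_1$, and $h_i(v)\ne h_i(x_1)$ for some $i$. For $v=x_2$ this holds for both maps. For any other $v$ it holds because $h_1(v)=h_2(v)$ while $h_1(x_1)\ne h_2(x_1)$. In all cases some match in $G|S$ pins $w$ or $w'$, contrary to Fact 2.

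Thus $(H,R)$ is a haystack, a contradiction. ∎

*Proof (Theorem 1).* (i) For a finite set $S$ of IRIs, let $E(S)$ consist of the IRIs $w$ such that, for some $d\in S$ and $p\in\Sigma$, $w$ is the only IRI outside $S$ among the $p$-successors of $d$ in $G=G_W$. Then $|E(S)|\le(n+1)|S|$.

Let $S$ be a smallest certificate. At most $|S|$ batches meet $S$, and each has at most $n$ elements. By Lemma 5, all other batches lie in $E(S)$. The cost is therefore at most $(2n+1)|S|$.

Now take a randomized algorithm with finite expected cost $c$ on $W$. Let $\pi(u)$ be the probability that it looks up $u$, and write $\pi(Z)=\sum_{u\in Z}\pi(u)$. The total weight is $c$.

*Claim: if $\pi(Z)<1/3$, then the IRI nodes of $G$ outside $Z$ form a certificate.* Otherwise some $G'$ agrees with $G$ on these subjects and has a different result. Rename the IRI nodes of $G'$ that are not nodes of $G$ injectively into a set $Z'$ of new IRIs with $\pi(Z\cup Z')<1/3$. This is possible because there are infinitely many IRIs and $c$ is finite. The result still differs from $[\![P]\!]_G$, whose values are nodes of $G$. The renamed graph differs from $G$ only at subjects in $Z\cup Z'$. On the Web given by Fact 1, the algorithm returns the wrong result $[\![P]\!]_G$ with probability greater than $2/3-1/3$. This contradiction proves the claim.

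At most $6c$ batches have $\pi(B)\ge1/6$. Let $S=\{u:\pi(u)>1/6\}$, so that $|S|\le 6c$. Consider $w\in B$ for a batch with $\pi(B)<1/6$. Then $w\notin S$, and by the claim Lemma 5 applies and gives a triple $\langle d,p,w\rangle$.

Let $u$ be $d$, or an IRI other than $w$ among the $p$-successors of $d$. No certificate avoids $B\cup\{u\}$, so $\pi(B\cup\{u\})\ge1/3$ by the claim, and $u\in S$. Hence $w\in E(S)$. The cost of Algorithm 1 is at most $6cn+6c(n+1)$.

(ii) Use the plain Webs of the graphs in Lemma 4, and let $k$ be the number of nodes of $H$ plus two. The Webs of $G_0$ and $G_i$ differ only in the lookup of $x_i$. Let $c$ be the largest expected cost of the given algorithm on $G_1,\dots,G_N$, and assume it is finite.

For some $i$, the probability that $x_i$ is among the first $\lfloor 6c\rfloor$ IRIs looked up on $G_0$ is at most $6c/N$. By Markov's inequality, on $G_i$ the algorithm returns $[\![P]\!]_{G_i}$ at cost at most $6c$ with probability at least $2/3-1/6=1/2$. Comparing runs with the same random choices, it returns this result on $G_0$ with probability at least $1/2-6c/N$. On $G_0$ that result is wrong. Hence $1/2-6c/N\le1/3$, and $c\ge N/36$. ∎

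The dependence on $n$ in (i) has the right order.

**Example 2.** Take the AND of $\langle a,p,?x\rangle$ and of $\langle ?x,p_i,?y_i\rangle$ and $\langle ?y_i,q,b\rangle$ for $1\le i\le r$, so that $n=2r+1$. Let $a$ have $N$ successors by $p$, each with its own $r$ successors, one for each $p_i$. In each group of $r$, all nodes but one have a $q$-edge to $b$. There is a certificate of size $2N+1$.

Against a deterministic algorithm, an adversary lets the exceptional node be the last one read in each group. The algorithm cannot leave a group unfinished, since that group might still yield a solution. It therefore makes at least $rN$ lookups. So no deterministic algorithm achieves a factor below $(n-1)/4$ for this pattern, even with an additive constant.

### 5.3 Deciding Web-Frugality

Many patterns can be recognized as Web-frugal by inspection.

**Proposition 1.** *Let $P$ be Web-safe and without OPT. Suppose that, in every branch, each starred atom is inverse-free, and its target is a variable that differs from its source and is the target of no other atom. Then $P$ is Web-frugal.*

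*Proof.* Let $(H,R)$ satisfy (H1) with a match $(Q,\mu)$. Some atom holds in $H^+$ but not in $H_2$. It is starred, because both graphs have the same edges between nodes of $H$. Its directed walk leaves $H$ and later returns. Redirect the walk to $z$ after its first node outside $H$, and change the value of its target variable to $z$. This variable occurs in other atoms only as their source, and those atoms still hold since $z$ has all edges. So (H2) fails, and Theorem 1(i) applies. ∎

This covers all Web-safe OPT-free patterns without stars, all inverse-free patterns $\langle a,e,?x\rangle$, and $P_1$. The condition is not necessary. For instance, $\langle a,p^*,b\rangle$ with $a\ne b$ has a haystack, but its UNION with $\langle a,p^*,?x\rangle$ is Web-frugal, because the second pattern forces every lookup that the first could need. Such interactions make the exact classification expensive.

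**Theorem 2.** *Given a graph pattern without OPT that is promised to be Web-safe, deciding whether it is Web-frugal is ExpSpace-complete. Hardness holds already without inverses and negated sets.*

*Proof idea.* An automaton walking in an encoding of $(H,R)$ can simulate walks in $H^+$. The existence of a haystack then becomes a non-containment of conjunctive two-way regular path queries. For hardness, one part of the pattern starts a search, and another part forces all lookups of that search whenever it finds an error in a tiling. Appendix A gives the full proof.

**Note.** An engine need not solve this problem in order to benefit from Theorem 1. Algorithm 1 is correct in both cases, and it meets the bound in (i) whenever any bound is attainable.

## 6 Frugal Evaluation with OPT

With OPT, the gap between linear and unbounded cost fills up. Let $\varphi$ be a first-order sentence with equality over binary relation symbols and one unary symbol $U$. Let $t_\varphi(k)\in\mathbb N\cup\{\infty\}$ be the supremum of the sizes of its finite models with $|U|\le k$, or $0$ if there is no such model.

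**Theorem 3.** *From $\varphi$ one can compute a Web-safe graph pattern $P_\varphi$ such that:*

*(a) if $P_\varphi$ has an $f$-bounded algorithm, then $f(k+2)\ge t_\varphi(k)$ for all $k$;*

*(b) if $t_\varphi$ is finite-valued and computable, then $P_\varphi$ has an $f$-bounded algorithm with $f(k)=k+t_\varphi(k)$.*

*Proof idea.* The pattern tests whether the successors of a constant form a model of $\varphi$, and it forces every certificate to contain $U$. A candidate that is too large can be rejected without reading its remaining elements. A candidate of admissible size may have a single defect hidden at any element. Appendix B gives the full proof.

**Corollary 1.** *Among Web-safe graph patterns, the best deterministic bound $f(k)$ can be $\Theta(k^d)$ for any integer $d\ge1$, and it can be $\Theta(2^k)$. For every computable $g$, some such pattern has a bound, but only bounds with $f(k)\ge g(k)$ for $k\ge2$. Web-frugality of Web-safe patterns is undecidable.*

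*Proof.* A sentence saying that $d$ functions into $U$ are jointly injective has $t_\varphi(k)=k^d$. A sentence saying that elements are determined by their successors in $U$ has $t_\varphi(k)=2^k$.

Given $g$, take a machine that halts on every input $1^k$, after at least $\max(k,g(k+2))$ steps. The standard encoding of computations [15, Ch. 9] gives a sentence whose finite models are linear orders carrying the time–space table of the run on $1^{|U|}$, with halting exactly at the last element. Then $t_\varphi$ is computable and $t_\varphi(k)\ge g(k+2)$.

Finally, finite satisfiability of sentences $\psi$ over binary relations is undecidable by Trakhtenbrot's theorem [15, Ch. 9]. Let $\varphi$ say that $U$ is empty and that $\psi$ holds on the nonempty set of loops of a new binary relation. If $\psi$ has no finite model, then $t_\varphi=0$ and $P_\varphi$ is Web-frugal. Otherwise $t_\varphi=\infty$ and $P_\varphi$ has no bound. ∎

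## 7 Concluding Remarks and Future Work

Web-safeness says that evaluation can end. We have measured how many of the lookups spent on the way are avoidable. For Web-safe patterns without OPT, one greedy algorithm is optimal up to a factor linear in the pattern whenever any guarantee in terms of certificates is possible. With OPT there is no such gap.

Three directions remain open. The first is to locate the boundary inside the language with OPT, starting with well-designed patterns. The second is to treat DISTINCT, filters, and zero-or-one paths. Our proofs do not cover these, since Lemma 1 uses multiplicities and Lemma 2 uses closure of starred languages under concatenation. The third is to study contexts that also contain incoming triples, where one edge can be learned from two documents.

## A Proof of Theorem 2

By Theorem 1, a Web-safe OPT-free pattern is Web-frugal exactly when it has no haystack.

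### A.1 Upper Bound

A C2RPQ is a conjunction of two-way regular path atoms, given by nondeterministic automata, in which some variables are existentially quantified. We use the following bound [8, Proposition B.1], which refines [5]. Containment $\Gamma\subseteq\Delta$ of unions of C2RPQs is decidable in nondeterministic space $2^{O(\|\Gamma\|)}+r\cdot2^{O(s)}$, where $\Delta$ has $r$ disjuncts, each of size at most $s$.

**Codes.** A *code* is a finite, weakly connected graph $Y$ with labels in $\Sigma\cup\{\hat p:p\in\Sigma\}\cup\{\circ\}$ and a distinguished node for each constant of $P$. The distinguished nodes must be distinct, and those of literals may have only $\circ$-edges leaving them.

A code represents a pair $(H,R)$. The graph $H$ has the nodes and the $\Sigma$-edges of $Y$, with non-constant nodes regarded as IRIs. We have $(d,p)\in R$ if and only if $d$ has an outgoing $\hat p$-edge. Every pair has a code, up to a renaming of non-constant nodes, and such a renaming does not affect (H1) or (H2).

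**Simulating $H^+$.** Let $Q$ be a branch. Let $\tau$ give each of its variables a *location* in $\{H,x_1,x_2,z\}$, with constants located at $H$. For each atom of $Q$, take an automaton for its language and pair its states with locations. Initial and final locations are those of the source and target.

At location $H$, the current node of $Y$ is the current node of the simulated walk. At other locations, the automaton may cross any edge of $Y$ in either direction without changing state, and can thus move to any node. Steps in $H^+$ update the state and location, and are simulated as follows:

- a step along a triple of $H$ reads the same letter in $Y$;
- a forward step along $\langle d,p,x_j\rangle$ with $(d,p)\in R$ reads $\hat p$, and a backward step along it reads $\hat p^-$;
- a step in either direction along a triple with subject $x_1$, $x_2$, or $z$ reads nothing, since all such triples are present.

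This yields a C2RPQ $\gamma_{Q,\tau}(\bar c,\bar v)$ of polynomial size, with variables $\bar c$ for the constants and $\bar v$ for the variables of $Q$. It holds in a code exactly when we obtain a match in $H^+$ by keeping the values of variables located at $H$ and sending the others to their locations.

Write $\gamma_Q$ for the case in which all locations are $H$. Omitting the third kind of step from $\gamma_Q$ gives a query $\gamma'_Q$ that describes matches in $H_2$ with values in $H$.

Call $\tau$ *bad* if it uses $z$, or if it assigns $x_1$ to an active end of an atom other than a starred atom with both ends at $x_1$. A match violates (H2) exactly when its location map is bad.

**Reduction.** Let $\Gamma_Q(\bar c,\bar v)$ say that $\gamma_Q$ holds and that some node has $\circ$-edges to all of $\bar c,\bar v$. Let $\Delta_Q(\bar c,\bar v)$ be the union of:

- the query $\gamma'_Q(\bar c,\bar v)$;
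- the queries $\exists\bar v'\,\gamma_{Q',\tau}(\bar c,\bar v')$ for all branches $Q'$ and all bad $\tau$;
- queries saying that two constants coincide, or that a literal constant has an outgoing edge not labeled $\circ$.

Take a haystack whose (H1)-match belongs to the branch $Q$. Its code, with $\circ$-edges between all nodes, shows $\Gamma_Q\not\subseteq\Delta_Q$. Conversely, restrict any counterexample to this containment to the connected component containing $\bar c,\bar v$. Then $\Gamma_Q$ still holds and $\Delta_Q$ still fails, so the component is the code of a haystack.

There are at most exponentially many branches and location maps, and each C2RPQ above has polynomial size. By the cited bound and Savitch's theorem, all the containments can be tested in exponential space.

### A.2 Lower Bound

We reduce from the exponential corridor tiling problem, which is ExpSpace-complete [6]. An instance consists of a set $\Theta$ of tiles, horizontal and vertical compatibility relations, tiles $t_0,t_1$, and $k\ge1$ in unary. It asks for a correctly tiled rectangle of width $2^k$ whose first cell carries $t_0$ and whose last cell carries $t_1$. The encoding of tilings by words follows Calvanese et al. [5].

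Let $\Lambda=\Theta\cup\{0,1,\#\}$, regarded as a set of IRIs. A *cell* is a word of $C=(0|1)^k\Theta$, that is, an address followed by a tile. Candidate tilings are the words of

$$T=\#\,0^kt_0\,(C\mid\#C)^*\,1^kt_1\,\#.$$

Let $\mathit{Err}$ describe the following factors:

- $\#$ followed by a cell whose address is not $0^k$;
- a cell whose address is not $1^k$, followed by $\#$;
- two consecutive cells whose tiles are horizontally incompatible, or whose addresses are not consecutive integers.

This expression has polynomial size. Indeed, an increment is wrong exactly when the first address is $1^k$, or some bit stays the same although all lower bits of the first address are $1$, or some bit changes although one of them is $0$.

Let $V_0$ describe the words of $CC^*\#C^*C$ whose first and last tiles are vertically incompatible. For $1\le i\le k$, let $V_i$ describe the words of $C\Lambda^*C$ whose first and last cells agree in bit $i$. Put $L_i=(\mathit{Err}\mid V_i)$, omitting $V_0$ if it is empty. These are PP expressions of polynomial size, and

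$$\textstyle\bigcap_{i=0}^k L_i=\mathit{Err}\cup\bigcap_{i=0}^kV_i .$$

Hence a word of $T$ encodes a correct tiling exactly when none of its factors lies in all $L_i$.

Take distinct new IRIs $a,b,c,q$. Let $P'$ be the AND of $\langle a,\Lambda^*,?u\rangle$ and all $\langle ?u,L_i,?v\rangle$. Let $P$ be the UNION of the three patterns

$$\langle a,\Lambda^*,?x\rangle,\qquad \langle a,T,?x\rangle\ \mathrm{AND}\ \langle b,q^*,c\rangle,\qquad P'\ \mathrm{AND}\ \langle b,q^*,?y\rangle .$$

It is Web-safe, since it suffices to crawl from $a$ along $\Lambda$ and from $b$ along $q$.

Suppose there is no tiling. Then $P'$ has a solution whenever $\langle a,T,?x\rangle$ has one. So an algorithm may crawl from $a$, and then crawl from $b$ only if $P'$ has a solution. Every IRI it reads lies in every certificate, because a new edge from it to a fresh IRI, with a label in $\Lambda$ or the label $q$ respectively, creates a new solution. Thus $P$ is Web-frugal.

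Suppose there is a tiling. Let $H$ be a simple directed path from $a$ that spells its word, with $b$ and $c$ isolated, and let $R=\{(b,q)\}$. The second pattern has a match in $H^+$ with values in $H$, and none in $H_2$, which gives (H1). No edge of $H^+$ leaves the path, so $P'$ has no match in $H^+$. Hence the variables of all matches take values on the path, which gives (H2). Thus $P$ is not Web-frugal.

Since ExpSpace is closed under complement, this proves hardness. ∎

## B Proof of Theorem 3

Fix an IRI $a$, two distinct literals $0,1$, and distinct predicates $\mathsf{dom},\mathsf{in},\mathsf{ok},q$. Take one further predicate for each binary symbol of $\varphi$.

A graph $G$ defines a structure whose domain $A$ is the set of $\mathsf{dom}$-successors of $a$. The set $U$ consists of the $\mathsf{in}$-successors of $a$ in $A$, and the binary relations are given by the edges within $A$. Call $G$ *good* if $A\neq\emptyset$, each element of $A$ has an outgoing $\mathsf{ok}$-edge and no outgoing $q$-edge, and the structure satisfies $\varphi$. In a good graph, all elements of $A$ are IRIs.

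**Expressing goodness.** We use formulas whose variables range over $A$. The atomic formulas and their PP patterns are as follows, where $?w$ is fresh at each use.

| Atomic formula | PP pattern |
|---|---|
| $E(x,y)$ for a binary symbol $E$ | $\langle ?x,E,?y\rangle$ |
| $U(x)$ | $\langle a,\mathsf{in},?x\rangle$ |
| $x$ has an outgoing $p$-edge | $\langle ?x,p,?w\rangle$ |
| $x\approx y$ | $\langle ?x,q^*,?y\rangle$ |

If no element has an outgoing $q$-edge, then $\approx$ is equality on $A$. Goodness is therefore expressed by a sentence $\theta$ over these atoms. Write it with $\wedge,\neg,\exists$, quantifying each variable only once.

For a subformula $\chi$, let $D_\chi$ be the AND of the always true pattern $\langle0,q^*,0\rangle$ and of $\langle a,\mathsf{dom},?x\rangle$ for each free variable $x$ of $\chi$. For atomic $\chi$, let $[\chi]$ be the AND of $D_\chi$ and its PP pattern. With $?f$ fresh at each use, put

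$$\begin{aligned}
[\chi\wedge\chi']&=[\chi]\ \mathrm{AND}\ [\chi'],\\
[\exists x\,\chi]&=[\chi]\ \mathrm{AND}\ \langle a,\mathsf{dom},?x\rangle,\\
[\neg\chi]&=\bigl(D_\chi\ \mathrm{OPT}\ ([\chi]\ \mathrm{AND}\ \langle1,q^*,?f\rangle)\bigr)\ \mathrm{AND}\ \langle0,q^*,?f\rangle .
\end{aligned}$$

By induction, every solution of $[\chi]$ binds the free variables of $\chi$, and the restrictions of the solutions to these variables are exactly the satisfying assignments in $A$. The atomic and existential cases are immediate. For conjunction, the two patterns share only common free variables. For negation, literals have no outgoing edges. So the OPT binds $?f$ to $1$ precisely for the assignments that satisfy $\chi$, and the final join discards these. Every other assignment survives exactly once, with $?f$ bound to $0$.

Consequently, $[\neg\neg\theta]$ has one fixed solution, of multiplicity one, on good graphs, and none on other graphs. With a fresh variable $?y$, define

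$$P_\varphi=\langle a,\mathsf{in}/q,?y\rangle\ \mathrm{UNION}\ [\neg\neg\theta].$$

Its result is determined by the contexts of $a$ and of the $\mathsf{dom}$- and $\mathsf{in}$-successors of $a$. So $P_\varphi$ is Web-safe.

**Part (a).** Encode a finite model of $\varphi$ with $|U|\le k$ as a good graph $G$ whose domain $A$ consists of fresh IRIs. On its plain Web, a correct deterministic algorithm reads every $v\in A$, because adding $\langle v,q,v\rangle$ changes the result. Let $v$ be the last element it reads. On the plain Web of $G\cup\{\langle v,q,v\rangle\}$, the run is the same up to that lookup, so its cost is at least $|A|$. On this graph, $\{a,v\}\cup U$ is a certificate. Hence $f(k+2)\ge|A|$.

**Part (b).** Look up $a$ and all IRIs among its $\mathsf{in}$-successors, and let $j$ be the number of IRIs read. Each of them lies in every certificate, since new triples at that IRI and at fresh IRIs can add a solution of $\langle a,\mathsf{in}/q,?y\rangle$. So $j\le\mathrm{cert}(P_\varphi,G)$, and the result of this first subpattern is now known.

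If $A$ contains a term that is not an IRI, the graph is not good. Otherwise $|U|\le j$, so the graph is also not good if $|A|>t_\varphi(j)$. In the remaining case, read all of $A$ and test goodness. The total cost is at most $j+t_\varphi(j)$, and $t_\varphi$ is nondecreasing. ∎
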